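# In-Context Gaussian Optimal Transport without a Common Eigenbasis: Attention Heads Are Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole, Wang, Chen, Lu and Lai showed that a feedforward layer followed by linear attention recovers the optimal transport (OT) map from $\mathcal N(0,I)$ to $\mathcal N(0,\Sigma)$ in context, provided all covariances share an eigenbasis. We determine what one attention layer can do without this assumption, allowing *arbitrary* measurable features. In the long-prompt limit, the answer is Zolotarev's best rational approximation of the square root. In every dimension $d\ge 6H+4$, the optimal error of $H$ softmax heads with query-independent scores and query-linear values is *exactly* Zolotarev's error of type $(H,H)$. Unrestricted heads gain at most a factor four as $d\to\infty$. Linear attention, with any number of heads, has an explicit error floor. The proofs rest on an exact symmetrization identity for Gaussian samples, which also gives the least possible bias for estimating a matrix function of $\Sigma$ from few samples.

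**Keywords:** Optimal Transport; In-Context Learning; Head Complexity; Rational Approximation.

## 1 Introduction

In-context operator learning asks a single network to read samples from a target measure and return the OT map onto it. Cole et al. [1] analyze this problem for the source $\mathcal N(0,I)$ and the target $\mathcal N(0,\Sigma)$, where the map is $x\mapsto\Sigma^{1/2}x$. Their transformer outputs $\frac1n\sum_i\phi(y_i)\phi(y_i)^\top x$. The feedforward layer $\phi$ takes signed square roots of the coordinates of each sample in an eigenbasis of $\Sigma$. This basis is stored in the weights, so all tasks must share it [1, Assumption 2].

*Could a better feedforward layer remove the common eigenbasis? If not, how much attention does it take?*

The usual degree arguments do not apply, because $\phi$ is unrestricted. The construction above already produces a non-polynomial function of $\Sigma$. Gaussian densities are linearly independent, so a linear layer can fit any finite family of tasks. It can even handle unknown eigenvectors exactly if the eigenvalues are known (Remark 1).

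We show that when both vary, the best possible feedforward layer is an elementary one. Each softmax head supplies one pole of a rational approximation to $\sqrt\lambda$, and no choice of features improves on this.

**Summary of main results.** Let $\kappa$ bound the condition number of $\Sigma$.

- For layers that output a matrix, as in [1], we compute the optimal worst-case error exactly (Theorem 1). For linear attention and $d\ge7$ it equals $\big(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\big)^2$.
- For arbitrary scores and values, about $\frac1{2\pi^2}\log(16\kappa)\log(1/\varepsilon)$ softmax heads are necessary and sufficient for error $\varepsilon$ in all dimensions (Theorem 2).
- For rotation-invariant scores and task distributions with finitely many possible eigenvalues, we find the high-dimensional limit of the optimal transport map generalization error (Theorem 3).
- When $d\ge3n+4$, the least possible bias of an estimator of $f(\Sigma)$ from $n$ samples is the error of best polynomial approximation of $f$ of degree $n$ (Theorem 4).

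### 1.1 Related work

**Attention on Gaussian tokens.** Castin et al. [2] give closed forms for dot-product and $\ell^2$ attention on Gaussian measures, and our upper bounds use the same computation. With linear embeddings, long-prompt softmax attention reduces to linear attention [3]. Barnfield et al. [4] use this to show that one layer cannot be exactly Bayes optimal in a regression model with varying spectrum. Gabet et al. [5] separate the two mechanisms on Gaussian mixtures. Our lower bounds are quantitative and allow every nonlinear embedding. For discrete OT with deep transformers, see [6].

**Head complexity.** Hsu [7] and Rajaraman et al. [8] bound the number of heads needed for parity by clearing the softmax denominators. We borrow this step. On the Boolean cube it yields polynomials, whereas here it yields expectations of arbitrary functions of $H$ samples. Our main contribution is a way to turn these into univariate polynomials of degree $H$, in the spirit of Minsky–Papert symmetrization [9]. Its simplest scalar case is related to the spline formulas for projections of orbital measures [10].

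**Unbiased estimation and rational approximation.** The notion of degree in Section 4 is due to Halmos [11]. Unbiased estimation of powers of $\Sigma$ underlies [12], and Koltchinskii [13] reduces the bias for smooth functionals when $d=o(n)$. Zolotarev's approximants are a standard tool for matrix square roots [14]. Lemma 4 follows the method of Newman [15] and Gonchar [16].

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis of $\mathbb R^d$, and $\delta_i$ for that of $\mathbb Z^L$. Inequalities between integer vectors are coordinatewise. Fix $\kappa>1$ and put $J=[\kappa^{-1},1]$ and $\alpha=\kappa^{-1/2}$. Let $\mathcal S_d$ be the set of symmetric $d\times d$ matrices with spectrum in $J$.

### 1.3 Organization

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes. The symmetrization lemma is proved in Appendix A and the auxiliary lemmas in Appendix B.

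## 2 Problem setup

### 2.1 Transformer hypothesis class

A layer maps a prompt measure $\rho$ and a query $x\in\mathbb R^d$ to

$$
T_\rho(x)=\int v_0(x,y)\,\rho(dy)+\sum_{h=1}^H\frac{\int e^{s_h(x,y)}v_h(x,y)\,\rho(dy)}{\int e^{s_h(x,y)}\,\rho(dy)} .\tag{1}
$$

The first term contains the skip connection and any number of linear or otherwise unnormalized heads.

**Assumption 1.** The scores $s_h$ and the $\mathbb R^d$-valued values $v_h$ are Borel functions. For every $x$, the integrals in (1) converge absolutely when $\rho=\mathcal N(0,I)$.

This allows feedforward networks of any size and precision before the attention. As in [1], no nonlinearity follows the attention. Some such restriction is needed, since one head can collect $\Sigma$ and pass it to a network that takes the square root.

For $\Sigma\in\mathcal S_d$, the density of $\mathcal N(0,\Sigma)$ is at most $\kappa^{d/2}$ times that of $\mathcal N(0,I)$. Hence $T_\Sigma:=T_{\mathcal N(0,\Sigma)}$ is well defined, and all uses of Fubini's theorem below are justified. By the law of large numbers, $T_\Sigma(x)$ is the almost sure limit of the output as the prompt length grows.

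**Definition 1.** For $H\ge1$, let $\mathcal T_{2H+1}$ be the class of layers (1) in which $v_0$ does not depend on $y$. For $H\ge0$, let $\mathcal T_{2H+2}$ be the class of all layers (1). We call the index $m\ge2$ the *order*, and define two subclasses of $\mathcal T_m$.

- The *matrix layers* $\mathcal A_m$ have $s_h=s_h(y)$ and $v_h=\Phi_h(y)x$ with $\Phi_h$ matrix-valued, so that $T_\Sigma(x)=A(\Sigma)x$.
- The layers in $\mathcal T_m^{\rm iso}$ have $s_h(Ux,Uy)=s_h(x,y)$ for all $U\in O(d)$, with no condition on the values.

The parametric architecture of [1] lies in $\mathcal A_2$. Note also that $\mathcal T_2^{\rm iso}=\mathcal T_2$.

### 2.2 Error measures

We consider the worst-case relative error and, for a task distribution $\mu$ on $\mathcal S_d$, the mean error:

$$
\mathcal E(T)=\sup_{\Sigma\in\mathcal S_d,\ x\ne0}\frac{|\Sigma^{-1/2}T_\Sigma(x)-x|}{|x|},\qquad
\mathcal E_\mu(T)=\frac1d\,\mathbb E_{\Sigma\sim\mu,\ x\sim\mathcal N(0,I)}|T_\Sigma(x)-\Sigma^{1/2}x|^2 .
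$$

For matrix layers, $d\,\mathcal E_\mu$ is the long-prompt version of the transport map generalization error of [1]. When $m=2$, the finite-prompt output has mean $T_\Sigma(x)$. By Jensen's inequality, our lower bounds for $m=2$ therefore hold at every prompt length.

### 2.3 Zolotarev's approximation

Put $k=\lfloor m/2\rfloor$ and $l=\lfloor (m-1)/2\rfloor$, so that $l=H$ and $k+l+1=m$. Let $\mathcal R_m$ consist of the real rational functions $p/q$ with $\deg p\le k$ and $\deg q\le l$. Define

$$
Z_m=\min_{r\in\mathcal R_m}\max_{\lambda\in J}\big|r(\lambda)/\sqrt\lambda-1\big|,\qquad \beta=\pi K/K'.
$$

Here $K$ and $K'$ are the complete elliptic integrals of the first kind with moduli $\alpha$ and $\alpha'=\sqrt{1-\alpha^2}$. As $\kappa\to\infty$, $\beta\sim\pi^2/\log(16\kappa)$.

We use Zolotarev's theorem as stated in [14, §3.1]. The minimum is attained by

$$
r_m(\lambda)=C\,\frac{\prod_{j=1}^k(\lambda+\zeta_{2j-1})}{\prod_{j=1}^l(\lambda+\zeta_{2j})},\qquad \zeta_j=\alpha^2\,\frac{\operatorname{sn}^2}{\operatorname{cn}^2}\Big(\frac{jK'}{m};\alpha'\Big),\quad C>0.\tag{2}
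$$

Its relative error takes the values $\pm Z_m$ alternately at $m+1$ points of $J$, and $Z_m\le4e^{-\beta m}$.

## 3 Main results

### 3.1 Worst-case error

**Theorem 1 (Exact error of matrix layers).** *If $d\ge3m+1$, then*
$$\min_{T\in\mathcal A_m}\mathcal E(T)=Z_m .$$

All linear heads together raise the order by one, while each softmax head raises it by two. Since $r_2$ is a multiple of $\lambda+\alpha$,

$$Z_2=\Big(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\Big)^2 .$$

For $\kappa=100$ and $d\ge7$, the architecture of [1] thus has error at least $26.9\%$, whatever its feedforward layer. One, two and three softmax heads achieve errors below $7.3\%$, $0.5\%$ and $0.035\%$.

**Theorem 2 (Unrestricted layers).** *If $d\ge3m+1$, then*
$$\frac{Z_m}{\sqrt{m+1}}\le\inf_{T\in\mathcal T_m}\mathcal E(T)\le Z_m .$$
*Moreover,*
$$\liminf_{d\to\infty}\ \inf_{T\in\mathcal T_m}\mathcal E(T)\ \ge\ \frac{2}{1+e^{\beta m}}\ \ge\ \frac{Z_m}4 .$$

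For $\varepsilon\in(0,1)$, let $H^*$ be the least $H\ge1$ such that $\mathcal T_{2H+1}$ achieves error at most $\varepsilon$ in every dimension. Theorem 2 gives

$$
\frac{\log(1/\varepsilon)}{2\beta}-\frac12\ \le\ H^*\ \le\ \frac{\log(4/\varepsilon)}{2\beta}+1 .
$$

The upper bound is attained by ordinary dot-product heads whose only nonlinear feature is $|y|^2$.

### 3.2 Transport map generalization error

The obstruction also holds for typical tasks. Let $\nu$ be a finitely supported probability measure on $J$. Let $\mu_d$ be the law of a matrix with i.i.d. eigenvalues from $\nu$ and an independent Haar-distributed eigenbasis.

**Theorem 3 (Mean error).** *For every $m\ge2$,*
$$
\lim_{d\to\infty}\ \inf_{T\in\mathcal T_m^{\rm iso}}\mathcal E_{\mu_d}(T)=\inf_{r\in\mathcal R_m}\int\big(r(\lambda)-\sqrt\lambda\big)^2\,\nu(d\lambda),
$$
*where $r$ ranges over functions with no pole on the support of $\nu$.*

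For $m=2$, no feedforward layer asymptotically beats the best affine function $aI+b\Sigma$. Linear attention has a positive error floor already in the plane.

**Proposition 1.** *Let $d\ge2$. Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on a nonempty open set of symmetric matrices contained in $\mathcal S_d$. Then $\inf_{T\in\mathcal T_2}\mathcal E_\mu(T)>0$.*

**Remark 1.** The spectrum has to vary for such a floor to appear. Indeed,
$$\mathbb E\big[e^{-t|y|^2/2}yy^\top\big]=\det(I+t\Sigma)^{-1/2}\,\Sigma(I+t\Sigma)^{-1},$$
and the determinant is constant on a family with fixed spectrum. By invertibility of Cauchy matrices, a linear combination over $d$ positive values of $t$ equals $\Sigma^{1/2}$ on that family.

### 3.3 Finite prompts

**Proposition 2.** *For odd $m\ge3$, the optimal matrix layer of Section 5, applied to $n$ samples, returns a matrix $A_n$ with*
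$$
\sup_{\Sigma\in\mathcal S_d}\mathbb E\|A_n-\Sigma^{1/2}\|_F^2\le 2dZ_m^2+\frac{Cd^2(\kappa m^2)^{d/2+2}}{n},
$$
*where $C$ is universal.*

For fixed $d$ and $\kappa$, $O(\log n)$ heads therefore give error $\tilde O(1/n)$. This is the rate in [1, Theorem 3], now without a common eigenbasis, although our constant is exponential in $d$.

Our last result applies to all estimators.

**Theorem 4 (Least possible bias).** *Let $f$ be continuous on $J$, $n\ge1$ and $d\ge3n+4$. Let $F$ range over matrix-valued statistics of $n$ i.i.d. samples from $\mathcal N(0,\Sigma)$ that are integrable for all $\Sigma\in\mathcal S_d$. Then*
$$
\min_F\ \sup_{\Sigma\in\mathcal S_d}\|\mathbb E F-f(\Sigma)\|_{\rm op}=\min_{\deg p\le n}\ \max_J|p-f| .
$$

## 4 Proof for the lower bounds

### 4.1 From layers to rational functions

A scalar-, vector- or matrix-valued function $P$ on $\mathcal S_d$ has *degree at most $k$* if $P(\Sigma)=\mathbb E F(y_1,\dots,y_k)$ for some integrable $F$, where the $y_j$ are i.i.d. $\mathcal N(0,\Sigma)$. By independence, degrees add under multiplication. Putting (1) over a common denominator gives the following.

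**Lemma 1.** *Let $T\in\mathcal T_m$ and fix $x$. Then $T_\Sigma(x)=P(\Sigma)/Q(\Sigma)$, where $Q=\prod_h\mathbb E e^{s_h(x,y)}>0$ has degree at most $l$ and $P$ has degree at most $k$. For a matrix layer, the same holds for $A(\Sigma)$.*

Fix distinct $\lambda_1,\dots,\lambda_L\in J$. For an integer vector $M\ge1$ with sum $d$, let $\mathcal O_M$ be the set of symmetric matrices having $\lambda_i$ as an eigenvalue of multiplicity $M_i$. Denote the eigenprojections by $\Pi_i$. For $x\neq0$ and $w\in(0,\infty)^L$ with $\sum_iw_i=|x|^2$, let

$$\mathcal O_{M,w,x}=\{\Sigma\in\mathcal O_M:\ |\Pi_ix|^2=w_i\text{ for all }i\}.$$

The first set is an orbit of $O(d)$, and the second is an orbit of the stabilizer of $x$. Write $\mathbb E_M$ and $\mathbb E_{M,w,x}$ for the invariant averages over them.

The key idea is to start from a spectrum that is too large by two, delete two copies of $\lambda_i$, and test the output on the copies of $\lambda_i$ that remain.

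**Lemma 2 (Symmetrization).** *Let $N\ge3$ be an integer vector with sum $d+2$, and put $M^i=N-2\delta_i$. Let a scalar function $Q$, a matrix-valued function $P$ and a vector-valued function $P'$ have degree at most $k$. Then each of the four sequences*

$$
\text{(a)}\quad \mathbb E_{M^i}Q,\quad \frac{\mathbb E_{M^i}\operatorname{tr}(\Pi_iP)}{N_i-2};\qquad\quad
\text{(b)}\quad \mathbb E_{M^i,w,x}Q,\quad \frac{\mathbb E_{M^i,w,x}\langle\Pi_ix,P'\rangle}{w_i},
$$

*indexed by $i=1,\dots,L$, has the form $p(\lambda_i)$ for a polynomial $p$ of degree at most $k$.*

Such an $N$ exists whenever $d\ge3L-2$. The proof is in Appendix A.

### 4.2 Exact bounds

**Proof for Theorem 1, lower bound.** Let $\lambda_1<\dots<\lambda_L$ be the $L=m+1$ alternation points of $r_m$, and put $\varepsilon=\mathcal E(T)$. On $\mathcal O_{M^i}$ we have

$$\Big|\frac{\operatorname{tr}(\Pi_iA)}{N_i-2}-\sqrt{\lambda_i}\Big|\le\varepsilon\sqrt{\lambda_i}.$$

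Multiply by $Q$ and average over the orbit. Lemmas 1 and 2(a) give $p/q\in\mathcal R_m$ with $q(\lambda_i)>0$ and

$$\Big|\frac{p(\lambda_i)}{q(\lambda_i)\sqrt{\lambda_i}}-1\Big|\le\varepsilon\qquad(1\le i\le m+1).\tag{3}$$

Suppose $\varepsilon<Z_m$, and write $r_m=p_m/q_m$ with $q_m>0$ on $J$. Then $pq_m-p_mq$ strictly alternates in sign at $m+1$ points. This is impossible, since its degree is at most $m-1$. ∎

**Proof for Theorem 4.** If $f$ is a polynomial of degree at most $n$, the lower bound is trivial. Otherwise apply Lemma 2(a) to $P=\mathbb EF$ at $n+2$ alternation points of the best polynomial approximation to $f$. We obtain a polynomial of degree at most $n$ whose error at each point is at most the worst-case bias. The same sign count gives the lower bound. It is attained because $\mathbb E[y_1y_1^\top\cdots y_jy_j^\top]=\Sigma^j$. ∎

### 4.3 Query-dependent heads

For $T\in\mathcal T_m$, with $Q$ as in Lemma 1, define

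$$
g_i(M,w,x)=\frac{\mathbb E_{M,w,x}\big[Q(\Sigma)\,\langle\Pi_ix,T_\Sigma(x)\rangle\big]}{w_i\,\mathbb E_{M,w,x}Q(\Sigma)} .
$$

By Lemma 2(b), for each $(N,w,x)$ there is $r\in\mathcal R_m$, with denominator positive at every $\lambda_i$, such that

$$g_i(N-2\delta_i,w,x)=r(\lambda_i)\qquad(1\le i\le L).\tag{4}$$

**Proof for Theorem 2, lower bounds.** Fix a unit vector $x$ and take $w_i=1/L$. Project $\Sigma^{-1/2}T_\Sigma(x)-x$ onto the orthonormal vectors $\Pi_ix/\sqrt{w_i}$. Then apply Jensen's inequality to the orbit measure reweighted by $Q$. For every $M\ge1$ with sum $d$, this gives

$$
\frac1L\sum_{i=1}^L\Big(\frac{g_i(M,w,x)}{\sqrt{\lambda_i}}-1\Big)^2\le\mathcal E(T)^2.\tag{5}
$$

First take the $m+1$ alternation points. Keeping only the $i$-th term of (5) at $M=N-2\delta_i$ and using (4), we obtain (3) with $\varepsilon=\sqrt{m+1}\,\mathcal E(T)$. This proves the first bound.

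Next take any $L$ points, and sum (5) over all $\binom{d-1}{L-1}$ vectors $M$. There are $\binom{d+1-2L}{L-1}$ admissible vectors $N$, and the map $(N,i)\mapsto(N-2\delta_i,i)$ is injective. Regrouping the terms by $N$ and using (4),

$$
\mathcal E(T)^2\ge\frac{\binom{d+1-2L}{L-1}}{\binom{d-1}{L-1}}\ \inf_{r\in\mathcal R_m}\frac1L\sum_{i=1}^L\Big(\frac{r(\lambda_i)}{\sqrt{\lambda_i}}-1\Big)^2 .
$$

The prefactor tends to one as $d\to\infty$. Choose the points from Lemma 4, apply Cauchy–Schwarz, and then let $L\to\infty$. Finally, $2/(1+e^{\beta m})\ge e^{-\beta m}\ge Z_m/4$. ∎

**Proof for Theorem 3, lower bound.** Let $\nu$ have masses $\nu_i>0$ at $\lambda_1,\dots,\lambda_L$. The multiplicity vector $M$ is multinomial. Given $M$, the variables $w_i=|\Pi_ix|^2$ are independent and chi-squared with $M_i$ degrees of freedom. Writing $\chi_j$ for the chi-squared density, the joint density on $\{M\ge1\}$ is

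$$\varphi_d(M,w)=d!\prod_j\frac{\nu_j^{M_j}}{M_j!}\,\chi_{M_j}(w_j).$$

The law of $(\Sigma,x)$ is invariant under simultaneous rotation. Hence $x/|x|$ is uniform and independent of $(M,w)$, and given $(M,w,x)$ the matrix $\Sigma$ is uniform on $\mathcal O_{M,w,x}$. For $T\in\mathcal T_m^{\rm iso}$, the function $Q$ is constant on this orbit. Projection and Jensen's inequality give

$$
\mathcal E_{\mu_d}(T)\ge\mathbb E\Big[\mathbf 1_{\{M\ge1\}}\sum_i\frac{w_i}{d}\big(g_i(M,w,x)-\sqrt{\lambda_i}\big)^2\Big].
$$

In the $i$-th term substitute $M=N-2\delta_i$, and keep only $N\ge3$. Since $u\chi_{j-2}(u)=(j-2)\chi_j(u)$,

$$
\frac{w_i}{d}\,\varphi_d(N-2\delta_i,w)=\nu_i\,\gamma_i(N)\,\varphi_{d+2}(N,w),\qquad
\gamma_i(N)=\frac{N_i(N_i-1)(N_i-2)}{(d+2)(d+1)d\,\nu_i^3}.
$$

By (4), it follows that

$$
\mathcal E_{\mu_d}(T)\ge\mathbb E\big[\min_i\gamma_i(N)\big]\cdot\inf_{r\in\mathcal R_m}\sum_i\nu_i\big(r(\lambda_i)-\sqrt{\lambda_i}\big)^2,
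$$

where $N$ is multinomial with $d+2$ trials. The minimum vanishes unless $N\ge3$, and it tends to one in probability. Fatou's lemma completes the proof. ∎

### 4.4 Low dimensions

**Proof for Proposition 1.** Let $\partial_{11},\partial_{22},\partial_{12}$ denote derivatives in $\Sigma$ along $e_1e_1^\top$, $e_2e_2^\top$ and $e_1e_2^\top+e_2e_1^\top$. The operator $\Box=4\partial_{11}\partial_{22}-\partial_{12}^2$ annihilates $e^{-\xi^\top\Sigma\xi/2}$ for every $\xi$. By Fourier uniqueness, $\int\mathcal N(0,\Sigma)\,\Box\psi(\Sigma)\,d\Sigma$ is the zero measure for every test function $\psi$ supported in the given open set.

On the other hand, $(I+X)^{1/2}=I+X/2-X^2/8+\cdots$ shows that $\Box\Sigma^{1/2}=\frac14(e_1e_1^\top+e_2e_2^\top)$ at $\Sigma=I$. By analyticity, $\Box\Sigma^{1/2}$ vanishes on no open set. We can therefore choose $\psi$ with $B=\int\Sigma^{1/2}\,\Box\psi\,d\Sigma\ne0$. Every $T\in\mathcal T_2$ then satisfies

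$$\int\big(\Sigma^{1/2}x-T_\Sigma(x)\big)\,\Box\psi\,d\Sigma=Bx .$$

Apply Cauchy–Schwarz and average over $x$. ∎

## 5 Proof for the upper bounds

Consider a function of the form

$$
r(\lambda)=a_0+b\lambda+\sum_{h=1}^H\frac{a_h\lambda}{1+t_h\lambda},\qquad t_h\ge0,\quad b=0\text{ if $m$ is odd}.\tag{6}
$$

Reweighting $\mathcal N(0,\Sigma)$ by $e^{-t|y|^2/2}$ gives $\mathcal N(0,\Sigma(I+t\Sigma)^{-1})$. Hence the layer

$$
v_0=a_0x+b\,yy^\top x,\qquad s_h=-\tfrac12t_h|y|^2,\qquad v_h=a_h\,yy^\top x\tag{7}
$$

belongs to $\mathcal A_m\cap\mathcal T_m^{\rm iso}$ and satisfies $T_\Sigma(x)=r(\Sigma)x$. The same map results from $s_h=\langle x,y\rangle-\frac12t_h|y|^2$ and $v_h=a_hy$. These are standard dot-product heads on the embeddings $(x,1)$ and $(y,|y|^2)$.

By partial fractions, $r_m$ has the form (6) with $t_h=1/\zeta_{2h}$. This proves the upper bounds in Theorems 1 and 2. For Theorem 3, the layer (7) has $\mathcal E_{\mu_d}=\int(r-\sqrt\lambda)^2d\nu$ in every dimension. By Lemma 3, restricting to the form (6) does not change the infimum over $\mathcal R_m$. ∎

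**Proof for Proposition 2.** Put $\tau=\kappa m^2$ and $\Delta=\tau^{d/2}$. Since $\operatorname{sn}u/\operatorname{cn}u\ge u$ on $[0,K')$ and $K'\ge\pi/2$, formula (2) gives $t_h\le\tau/\pi^2$, so $1+t_h\le\tau$. The zeros and poles of $r_m$ interlace, so every $a_h$ is positive. Together with $r_m(1)\le2$, this gives $\sum_{h\ge1}a_h\le2\tau$.

Fix a head with parameter $t$. Let $R=\Sigma(I+t\Sigma)^{-1}$ and $\omega_i=\det(I+t\Sigma)^{1/2}e^{-t|y_i|^2/2}$. Then $\mathbb E\omega_i=1$ and $0\le\omega_i\le\Delta$. With $\bar\omega$ the average of the $\omega_i$, the head computes a matrix $\hat R$ satisfying

$$\hat R-R=\frac1{\bar\omega}\cdot\frac1n\sum_i\omega_i(y_iy_i^\top-R).$$

The summands are centered, and their second moment is at most $\Delta\,\mathbb E_{\mathcal N(0,R)}\|yy^\top-R\|_F^2\le2d^2\Delta$. So the event $\{\bar\omega\ge1/2\}$ contributes at most $8d^2\Delta/n$ to $\mathbb E\|\hat R-R\|_F^2$.

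By Chernoff's bound, the complement has probability at most $e^{-n/(8\Delta)}$. The weights decrease in $|y_i|$, so $\|\hat R\|_F\le\operatorname{tr}\hat R\le\frac1n\sum_i|y_i|^2$. By Cauchy–Schwarz, the complement contributes at most $Cd^2e^{-n/(16\Delta)}\le16Cd^2\Delta/n$. Sum over the heads with Minkowski's inequality, and use $\|r_m(\Sigma)-\Sigma^{1/2}\|_F^2\le dZ_m^2$. ∎

## 6 Conclusion

The common eigenbasis in [1] cannot be removed by improving the feedforward layer. It can be removed by softmax normalization, at a cost in heads given by Zolotarev's theorem.

Several questions remain open. We have not found the exact constant for query-dependent heads, nor proved Theorem 3 for anisotropic scores or continuous $\nu$. Our softmax lower bounds concern the long-prompt limit of a fixed layer, and do not cover weights tuned to one prompt length. We also do not know whether training finds the poles in (2).

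## Appendix A Proof of Lemma 2

We may assume $k\ge1$, since degree zero is used only for the constant $Q=1$.

**Step 1: reduction to kernels.** Let $D_i$ be a diagonal matrix made of two blocks. The first block does not depend on $i$. It contains each $\lambda_j$ exactly $N_j-2$ times and begins with $\lambda_1,\dots,\lambda_L$. The second block contains each $\lambda_j$ with $j\ne i$ twice. Thus $D_i\in\mathcal O_{M^i}$.

In case (a), put $x=0$. In case (b), rotate coordinates so that $x=\sum_{j\le L}\sqrt{w_j}\,e_j$. In both cases, let $G$ be the stabilizer of $x$ in $O(d)$ and let $U$ be Haar distributed on $G$. Then $\Sigma=UD_iU^\top$ is uniform on the relevant orbit.

In case (b) we have $\Pi_ix=\sqrt{w_i}\,Ue_i$. In case (a), the average of $\operatorname{tr}(\Pi_iP)/(N_i-2)$ equals that of $\langle Ue_i,PUe_i\rangle$, by symmetry within the eigenspace.

Let $p_i$ be the density of a matrix $Y\in\mathbb R^{d\times k}$ with i.i.d. $\mathcal N(0,D_i)$ columns. Each sequence in the lemma has the form $\int\langle F(Y),W_i(Y)\rangle\,dY$, where $F$ does not depend on $i$ and $W_i$ is one of

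$$
W_i^0=\mathbb E_U\,p_i(U^\top Y),\qquad
W_i^1=\frac{\mathbb E_U[p_i(U^\top Y)\,Ue_i]}{\sqrt{w_i}},\qquad
W_i^2=\mathbb E_U[p_i(U^\top Y)\,Ue_ie_i^\top U^\top].
$$

The kernel $W_i^1$ occurs only in case (b), and $W_i^2$ only in case (a).

Let $c\in\mathbb R^L$ satisfy $\sum_ic_i\lambda_i^j=0$ for $0\le j\le k$, and put $W^a=\sum_ic_iW_i^a$. It suffices to show that $W^a=0$. Indeed, a sequence orthogonal to every such $c$ consists of the values of a polynomial of degree at most $k$.

**Step 2: reduction to invariants.** For $V\in G$,

$$W^0(VY)=W^0(Y),\qquad W^1(VY)=VW^1(Y),\qquad W^2(VY)=VW^2(Y)V^\top.$$

Let $\mathcal V$ be the span of $x$ and the columns of $Y$, and apply these identities to the maps $V$ that fix $\mathcal V$ pointwise. They show that $W^1(Y)\in\mathcal V$. They also show that $W^2(Y)$ preserves $\mathcal V$ and is scalar on $\mathcal V^\perp$. Moreover, $x^\top W^1=W^0$ and $\operatorname{tr}W^2=W^0$. It therefore suffices to prove that

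$$W^0,\qquad Y^\top W^1,\qquad Y^\top W^2Y$$

vanish.

Each entry $g$ of these is continuous, $G$-invariant and has Gaussian decay. Two matrices with the same statistic $(Y^\top x,Y^\top Y)$ differ by an element of $G$, so $g$ is a function of this statistic. For $u\in\mathbb R^k$ and positive definite $S\in\mathbb R^{k\times k}$, put

$$\Psi(Y)=\exp\big(x^\top Yu-\tfrac12\operatorname{tr}(YSY^\top)\big).$$

Suppose $\int g\Psi\,dY=0$ for all $(u,S)$. By uniqueness of Laplace transforms, the image of $g\,dY$ under the statistic is zero. Since $g$ is a function of the statistic, $g=0$.

**Step 3: the transforms.** Under $p_i$, the rows $\eta_j=Y^\top e_j$ are independent with laws $\mathcal N(0,(D_i)_{jj}I_k)$, and

$$\Psi=\prod_j\exp\big(x_j\langle u,\eta_j\rangle-\tfrac12\eta_j^\top S\eta_j\big).$$

The first block contributes to $\mathbb E_{p_i}\Psi$ a factor that does not depend on $i$. On the second block $x$ vanishes, and each row of variance $\lambda$ contributes $\det(I+\lambda S)^{-1/2}$. That block therefore contributes $\prod_{j\ne i}\det(I+\lambda_jS)^{-1}$. Hence

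$$\mathbb E_{p_i}\Psi=C\det(I+\lambda_iS),$$

where $C=C(u,S)$ does not depend on $i$.

Under the law tilted by $\Psi$, the row $\eta_i$ is $\mathcal N(x_iR_iu,R_i)$ with $R_i=\lambda_i(I+\lambda_iS)^{-1}$. Recall that $x_i=\sqrt{w_i}$ in case (b) and $x_i=0$ in case (a). Since $\Psi$ is $G$-invariant,

$$
\begin{aligned}
\int W_i^0\,\Psi\,dY&=\mathbb E_{p_i}\Psi=C\det(I+\lambda_iS),\\
\int Y^\top W_i^1\,\Psi\,dY&=w_i^{-1/2}\,\mathbb E_{p_i}[\eta_i\Psi]=C\lambda_i\operatorname{adj}(I+\lambda_iS)\,u,\\
\int Y^\top W_i^2Y\,\Psi\,dY&=\mathbb E_{p_i}[\eta_i\eta_i^\top\Psi]=C\lambda_i\operatorname{adj}(I+\lambda_iS).
\end{aligned}
$$

The determinant has degree at most $k$ in $\lambda_i$, and the adjugate has degree at most $k-1$. So $c$ annihilates all three expressions. ∎

## Appendix B Auxiliary lemmas

For $z_1,\dots,z_{m'}>0$, define

$$
B(s)=\prod_{j=1}^{m'}\frac{z_j-s}{z_j+s},\qquad r_z(s^2)=s\,\frac{1+B(s)}{1-B(s)}.
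$$

**Lemma 3.** *If $1\le m'\le m$, then $r_z$ has the form (6). Let $\Lambda\subset J$ be finite, let $r\in\mathcal R_m$ have no pole on $\Lambda$, and let $\eta>0$. Then some such $r_z$ satisfies $|r_z-\sqrt\lambda|\le|r-\sqrt\lambda|+\eta$ on $\Lambda$.*

*Proof.* Write $\prod_j(z_j-s)=p(s^2)-s\,q(s^2)$. Then $r_z=p/q$, with $\deg p=\lfloor m'/2\rfloor$ and $\deg q=\lfloor(m'-1)/2\rfloor$. We have $\theta\,q(-\theta^2)=\operatorname{Im}\prod_j(z_j+\mathrm i\theta)$, and the argument of this product increases from $0$ to $m'\pi/2$ as $\theta$ runs over $(0,\infty)$. Hence all roots of $q$ are simple and negative, and partial fractions give (6). If $m$ is odd and $m'$ is even, a spare head with $t_h=0$ carries the linear term.

Now let $r=p/q\in\mathcal R_m$ be in lowest terms. Factor $h(s)=p(s^2)-s\,q(s^2)=c\prod_{j=1}^{m'}(z_j-s)$ over $\mathbb C$, where $1\le m'\le m$. Then

$$\frac{r(s^2)}{s}-1=\frac{2h(s)}{h(-s)-h(s)} .$$

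Replace each $z_j$ by $|z_j|$. For $s>0$, the modulus of the numerator does not increase. The modulus of the denominator does not decrease, because its coefficients are $2c$ times elementary symmetric functions of the $z_j$. A small perturbation then makes all the $z_j$ positive. ∎

**Lemma 4.** *For every $L$ there are distinct $\lambda_1,\dots,\lambda_L\in J$ such that every $r\in\mathcal R_m$ with no pole at these points satisfies*
$$\frac1L\sum_{i=1}^L\Big|\frac{r(\lambda_i)}{\sqrt{\lambda_i}}-1\Big|\ge\frac2{1+e^{\beta m}}-\frac{2m}L .$$

*Proof.* By Lemma 3 we may take $r=r_z$. For $s>0$,

$$\Big|\frac{r_z(s^2)}s-1\Big|=\frac{2|B|}{1-B}\ge\Gamma(s):=\frac{2|B|}{1+|B|}.$$

Consider the probability measure $\sigma(ds)=ds\big/\big(K'\sqrt{(s^2-\alpha^2)(1-s^2)}\big)$ on $[\alpha,1]$ and its potential

$$\mathcal U(z)=\int\log\Big|\frac{z+s}{z-s}\Big|\,\sigma(ds).$$

This function is continuous on $[0,\infty)$, with $\mathcal U(0)=0$ and

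$$\mathcal U'(z)=\frac1{K'}\,\mathrm{p.v.}\!\int_{\alpha^2}^1\frac{du}{(u-z^2)\sqrt{(u-\alpha^2)(1-u)}} .$$

The derivative equals $\pi\big/\big(K'\sqrt{(\alpha^2-z^2)(1-z^2)}\big)$ on $(0,\alpha)$, vanishes on $(\alpha,1)$, and is negative on $(1,\infty)$. Therefore $\mathcal U\le\pi K/K'=\beta$, and $\int\log|B|\,d\sigma\ge-\beta m$.

The function $u\mapsto2e^u/(1+e^u)$ is increasing and convex on $(-\infty,0]$. Jensen's inequality gives $\int\Gamma\,d\sigma\ge2/(1+e^{\beta m})$.

Finally, $\Gamma$ takes values in $[0,1]$ and takes each value at most $2m$ times, so its total variation is at most $2m$. Split $[\alpha,1]$ into $L$ intervals of equal $\sigma$-mass, and let $\sqrt{\lambda_i}$ be their midpoints. The average of $\Gamma$ over these points differs from $\int\Gamma\,d\sigma$ by at most $2m/L$. ∎
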